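# Uncertainty Equilibria in Games with Unique Best Responses: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the theorem of Lee and Walrand on the existence of an uncertainty equilibrium. There are two players, with compact intervals of strategies and types, continuous rewards, and a unique best response to each interval of opposing strategies. The proof uses compactness and the intermediate value theorem, and it quotes no fixed point theorem. Conversely, the existence theorem yields Brouwer's theorem in the plane. The note also gives a one-case proof that pessimism is not a dominant attitude when rewards and best responses are strictly monotonic. That proof replaces symmetry by the condition that the two best responses slope the same way.

## I. Introduction

We consider two players who each know their own type, but know only an interval that contains the type of the opponent. Each player scores a strategy by a weighted average of its best and worst outcomes, and the weight is called her *attitude*. An *uncertainty equilibrium* is a pair of sets of strategies, each consisting exactly of the best responses of one player's types to the other set. The main general result of Lee and Walrand [8, Theorem 5] is that such a pair exists when best responses are single-valued and continuous. Our purpose is to simplify its proof.

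The weighted criterion is due to Hurwicz [6]. The game model comes from [8] and is also the subject of Lee's thesis [7]. Eichberger and Kelsey [2] and Guarino and Ziegler [4] analyze optimism and pessimism under other solution concepts. Schipper [11] studies the strategic advantage that an attitude can confer. Heller and Winter [5] relate wishful thinking and pessimism to the slopes of the best responses.

The only earlier existence proof that we know is the one in [8]. It lets the best responses act on the endpoints of an interval, checks continuity by cases on the location of a maximizer, and then invokes Brouwer's theorem. We keep that map on endpoints and replace the other two steps. Continuity follows from a single inequality, which also makes the continuity hypothesis unnecessary. The fixed point follows from comparing the direction of one vector on the three sides of a triangle. Both tools are classical: the first is a case of Berge's maximum theorem [1], and the second is the winding argument of plane topology (see [3]). We prove what we need of each. Borrowing the imitating player of McLennan and Tourky [9] (see also [10, Section 3.2.1]), we then show that any existence proof must be strong enough to give Brouwer's theorem in the plane.

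Section II recalls the model and Section III illustrates it. Section IV states the existence theorem and its converse. Section V simplifies the other general theorem of [8], which concerns pessimism. Section VI concludes, and the appendix contains the proofs.

## II. Uncertainty Equilibrium

This section collects the definitions from [8]. Throughout, $i\in\{1,2\}$ and $j=3-i$. An *interval* is nonempty, closed and bounded, and it may be a single point.

**Definition 1 (Uncertainty Game $\mathcal G$).** Player $i$ has a strategy interval $X_{i,o}$ and a type interval $\Theta_i$ of positive length. Her reward $u_i(x_i,x_j,\theta_i)$ is continuous. For each $(x_j,\theta_i)$ it has a unique maximizer in $x_i$, written $\rho_i(x_j,\theta_i)$.

Lee and Walrand also assume that the full information game has a pure Nash equilibrium. We do not use this assumption.

### A. Optimism and Pessimism

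**Definition 2 (Game with Attitudes $\mathcal G(\pi)$).** Let $\pi=(\pi_1,\pi_2)\in[0,1]^2$. Against a nonempty compact set $X_j\subset X_{j,o}$, player $i$ assigns to $x_i$ the score
$$
f_i(x_i,X_j,\theta_i,\pi_i):=\pi_i\max_{x_j\in X_j}u_i(x_i,x_j,\theta_i)+(1-\pi_i)\min_{x_j\in X_j}u_i(x_i,x_j,\theta_i).
$$
The set of maximizers over $x_i\in X_{i,o}$ is $r_i(X_j,\theta_i,\pi_i)$. The attitude $\pi_i=1$ is *optimism*, and $\pi_i=0$ is *pessimism*.

### B. Uncertainty Equilibrium

Suppressing the attitude, write
$$
\psi_i(X_j):=\bigcup_{\theta_i\in\Theta_i}r_i(X_j,\theta_i,\pi_i).
$$

**Definition 3 (Uncertainty Equilibrium).** An *uncertainty equilibrium* of $\mathcal G(\pi)$ is a pair of nonempty compact sets with $X_1=\psi_1(X_2)$ and $X_2=\psi_2(X_1)$.

When responses are unique, type $\theta_i$ plays $r_i(X_j,\theta_i,\pi_i)$ at the equilibrium. The resulting value of $u_i$ is her *ex-post reward* $U_i(\pi)$. It depends on both types.

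### C. Attitude Game

**Definition 4 (Attitude Game $\mathcal A$).** Suppose that $\mathcal G(\pi)$ has a unique equilibrium, with unique responses, for each $\pi\in\{0,1\}^2$. In the game $\mathcal A$, player $i$ selects $\pi_i\in\{0,1\}$ and receives $U_i(\pi)$. An attitude is *dominant* for her if it maximizes $U_i$ for every $\pi_j$ and every $\theta_j$.

## III. Example

In the Cournot duopoly of [8], $X_{i,o}=[0,1/2]$, $\Theta_i=[\alpha_i,\beta_i]\subset[0,1/2]$, and $u_i=x_i(1-x_1-x_2-\theta_i)$. Here $\rho_i=(1-\theta_i-x_j)/2$ and
$$
\psi_i([a,b])=\Big[\frac{1-\beta_i-y}{2},\ \frac{1-\alpha_i-y}{2}\Big],\qquad y:=\pi_ia+(1-\pi_i)b .
$$
Thus $\psi_i$ is a map on pairs of endpoints. It is a contraction in the maximum norm, so the duopoly has exactly one equilibrium for each $\pi$. In a general game with unique responses the map need not contract, but it remains continuous.

## IV. Existence of Uncertainty Equilibrium and its Relation to Brouwer's Theorem

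This section states the main result.

**Theorem 1 (Existence of Uncertainty Equilibrium).** *Fix $\pi\in[0,1]^2$. Suppose that, for $i=1,2$, the set $r_i(X_j,\theta_i,\pi_i)$ is a single point for every interval $X_j\subset X_{j,o}$ and every $\theta_i\in\Theta_i$. Then $\mathcal G(\pi)$ has an uncertainty equilibrium that consists of two intervals.*

This contains [8, Theorem 5], which assumes in addition that $r_i$ is continuous.

The idea is that the subintervals of $X_{1,o}$ form a triangle, and each side of the triangle forbids one kind of motion. A point cannot shrink. An interval that touches the left end of $X_{1,o}$ cannot extend further left, and likewise on the right. If $\psi_1\circ\psi_2$ moved every interval, these three restrictions would be incompatible.

Since strategies are real numbers, one might hope to avoid a planar argument altogether. The next result, which the proof of Theorem 1 does not use, shows that the planar fixed point problem is already present in the model.

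**Theorem 2.** *Let $Q=[-2,-1]\times[1,2]$ and let $F:Q\to Q$ be Lipschitz. There is an explicit game, with single-valued and continuous $r_1,r_2$, in which every uncertainty equilibrium for $\pi=(\frac12,\frac12)$ has the form $X_1=X_2=[a,b]$, where $(a,b)$ is a fixed point of $F$.*

A continuous self-map of $Q$ is a uniform limit of piecewise linear ones, and any limit point of their fixed points is a fixed point of the map. Hence the existence theorem, even under the hypotheses of [8], gives Brouwer's theorem for the square.

## V. Pessimism is Not Dominant in Monotone Games

We next compare the two attitudes against an optimistic opponent.

**Theorem 3.** *Suppose that, for $i=1,2$, $u_i$ is strictly monotonic in $x_j$ and $\rho_i$ is strictly monotonic in $\theta_i$. Suppose also that $\rho_1$ and $\rho_2$ are both strictly increasing, or both strictly decreasing, in the opponent's strategy. Then some type $\tau_2\in\Theta_2$ has the following property. For each equilibrium of $\mathcal G(0,1)$ there is an equilibrium of $\mathcal G(1,1)$ such that*
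$$
U_1(1,1)>U_1(0,1)\quad\text{for }\theta_2=\tau_2\text{ and all }\theta_1\in\Theta_1 .
$$
*The same holds with the players exchanged. In particular, whenever $\mathcal A$ is defined, pessimism is dominant for neither player.*

A symmetric game has $\rho_1=\rho_2$, so this contains [8, Theorem 8]. The proof in [8] writes out one pattern of signs and compares the equilibria of all four pairs of attitudes. Ours treats all the patterns together, by one use of the intermediate value theorem.

## VI. Conclusions

When best responses to intervals are unique, an uncertainty equilibrium exists because the response map is continuous and obeys three evident inequalities on the boundary of a triangle. The model encodes every Lipschitz fixed point problem on a square, so the planar step reflects the content of the theorem. Under the monotonicity assumptions of Theorem 3, the comparison of optimism with pessimism reduces to one increasing function of one variable.

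## Appendix

### A. Proof of Theorem 1

Identify an interval $[a,b]\subset X_{i,o}$ with a point of the triangle $T_i:=\{(a,b)\in X_{i,o}^2: a\le b\}$. After a translation, $X_{1,o}=[0,L]$.

*Step 1: $\psi_i$ is a continuous map from $T_j$ to $T_i$.* If $h(s,t)$ is continuous on a product of compact sets, then
$$
\big|\max_t h(s,t)-\max_t h(s',t)\big|\le\max_t|h(s,t)-h(s',t)|. \tag{1}
$$
By uniform continuity, $\max_t h$ is continuous in $s$, and so is $\min_t h=-\max_t(-h)$.

Writing $x_j=a+t(b-a)$ with $t\in[0,1]$, we see from (1) that $f_i$ is continuous in $(x_i,a,b,\theta_i)$. A limit of maximizers is therefore a maximizer. Since the maximizer is unique and $X_{i,o}$ is compact, $r_i$ is continuous in $(a,b,\theta_i)$. Hence $\psi_i([a,b])$ is the interval $[\min_{\theta_i}r_i,\max_{\theta_i}r_i]$, and its endpoints are continuous by (1).

*Step 2: $\psi_1\circ\psi_2$ fixes an interval.* (A reader content to quote Brouwer's theorem, as in [8], needs nothing beyond Step 1.) For $(a,b)\in T_1$, put
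$$
[a',b']:=\psi_1(\psi_2([a,b])),\qquad g(a,b):=(a'-a,\ b'-b).
$$
A zero of $g$ gives the equilibrium $([a,b],\psi_2([a,b]))$. Suppose that $g=(g_1,g_2)$ has no zero.

Then $g$ has a continuous polar angle $\omega:T_1\to\mathbb R$. To see this, regard $g$ as complex-valued. It is uniformly continuous and $\min|g|>0$. So, for $n$ large and all $z\in T_1$, each ratio in
$$
\omega(z):=\operatorname{Arg}g(0)+\sum_{k=1}^n\operatorname{Arg}\frac{g(kz/n)}{g((k-1)z/n)}
$$
lies within $1/2$ of $1$, where the principal argument $\operatorname{Arg}$ is continuous. The product of $g(0)$ and the ratios is $g(z)$, so $\omega(z)$ is an angle of $g(z)$.

Now read the three inequalities $0\le a'\le b'\le L$ on the three sides of $T_1$.

| Side | Inequality | Range of $\omega$ |
|---|---|---|
| $a=b$ | $g_1\le g_2$ | $[45^\circ,225^\circ]$ |
| $a=0$ | $g_1\ge0$ | $[-90^\circ,90^\circ]$ |
| $b=L$ | $g_2\le0$ | $[180^\circ,360^\circ]$ |

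Each range holds up to a shift by a multiple of $360^\circ$. By continuity, the shift is constant along the side. Subtract a multiple of $360^\circ$ from $\omega$ to make the first shift zero. Each of the other two sides shares a vertex with the first, so its shifted range meets $[45^\circ,225^\circ]$. This forces its shift to be zero as well.

The vertex $(0,L)$ lies on the last two sides. Therefore $180^\circ\le\omega(0,L)\le90^\circ$, a contradiction. ∎

### B. Proof of Theorem 2

We build a game in which player 2 copies the interval of player 1, while player 1 moves its endpoints toward their image under $F$.

Take $X_{i,o}=[-4,4]$ and $\Theta_i=[0,1]$. Let $K\ge1$ be a Lipschitz constant of $F$, and put $\varepsilon=1/(4K)$. Let $p$ and $q$ be the nearest-point maps of $\mathbb R$ onto $[-2,-1]$ and $[1,2]$. Let $w(y)$ equal $1$ for $y\le-2\varepsilon$, equal $0$ for $y\ge2\varepsilon$, and be affine in between. Put $F^1=F$ and $F^2=\mathrm{id}_Q$, with subscripts denoting coordinates, and define
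$$
\begin{aligned}
A_i(x,y)&=2(1-\varepsilon)\,w(y)\,p(y)+2\varepsilon\,(1-w(y))\,F^i_1(p(x),q(y)),\\
B_i(x,y)&=2(1-\varepsilon)\,(1-w(y))\,q(y)+2\varepsilon\,w(y)\,F^i_2(p(y),q(x)).
\end{aligned}
$$
Then $-4\le A_i\le-2\varepsilon$ and $2\varepsilon\le B_i\le4$. Both functions are Lipschitz, with constant $1/2$ in $x$. Consequently the reward
$$
u_i(x,y,\theta)=\int_0^x\big[(1-\theta)A_i(s,y)+\theta B_i(s,y)-s\big]\,ds-My
$$
is strictly concave in $x$, and it is decreasing in $y$ for a large constant $M$. It follows that
$$
f_i=\pi_iu_i(x,\min X_j,\theta)+(1-\pi_i)u_i(x,\max X_j,\theta)
$$
is strictly concave in $x$. So $r_i$ is single-valued and, as in Step 1 above, continuous. The full information game has a pure Nash equilibrium, by the intermediate value theorem applied to the composition of the two best responses.

The derivative $\partial f_i/\partial x$ is nonnegative at $-4$, nonpositive at $4$, and increasing in $\theta$. Thus $r_i$ is its zero and increases with $\theta$. For $\pi_i=1/2$ we obtain $\psi_i([a,b])=[a',b']$, where
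$$
a'=\tfrac12\big(A_i(a',a)+A_i(a',b)\big)\le-2\varepsilon,\qquad
b'=\tfrac12\big(B_i(b',a)+B_i(b',b)\big)\ge2\varepsilon .
$$

Consider an equilibrium. Its sets are continuous images of $[0,1]$, hence intervals, say $X_j=[a,b]$ and $X_i=[a',b']$. Both satisfy the bounds just displayed, so $w(a)=1$ and $w(b)=0$. Therefore
$$
\begin{aligned}
a'&=(1-\varepsilon)p(a)+\varepsilon F_1^i(p(a'),q(b)),\\
b'&=(1-\varepsilon)q(b)+\varepsilon F_2^i(p(a),q(b')).
\end{aligned}\tag{2}
$$
This shows that $(a',b')\in Q$. The same is true for the other player, so $p$ and $q$ can be deleted from (2). For $i=2$, (2) then says that $X_2=X_1$. For $i=1$, it then says that $F(a,b)=(a,b)$. ∎

### C. Proof of Theorem 3

The maps $\rho_i$ are continuous, as in Step 1 above. Reversing one player's strategy axis reverses the slopes of both $\rho_1$ and $\rho_2$, so it preserves the hypotheses. We may thus assume that each $u_i$ decreases in $x_j$. An optimist then plays $\rho_i(\min X_j,\theta_i)$, and a pessimist plays $\rho_i(\max X_j,\theta_i)$.

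Let $\tau_i$ be the endpoint of $\Theta_i$ at which $\rho_i$ is smallest, and put $\ell_i:=\rho_i(\cdot,\tau_i)$. The map $\ell:=\ell_2\circ\ell_1$ is a continuous, strictly increasing self-map of $X_{2,o}$.

In an equilibrium of $\mathcal G(0,1)$, the set $X_2=\rho_2(\min X_1,\Theta_2)$ is an interval $[a,b]$ with $a<b$. We have $\min X_1=\ell_1(b)$ and $a=\ell_2(\min X_1)$, so
$$
\ell(a)<\ell(b)=a .
$$
Since $\ell(\min X_{2,o})\ge\min X_{2,o}$, the intermediate value theorem gives $c<a$ with $\ell(c)=c$.

The intervals $\rho_1(c,\Theta_1)$ and $\rho_2(\ell_1(c),\Theta_2)$ have minima $\ell_1(c)$ and $c$. They therefore form an equilibrium of $\mathcal G(1,1)$. Type $\tau_2$ plays $c$ in this equilibrium and plays $a$ in the original one. Against that type,
$$
U_1(1,1)=\max_xu_1(x,c,\theta_1)>\max_xu_1(x,a,\theta_1)\ge U_1(0,1). \tag{3}
$$
The hypotheses are unchanged when the players are exchanged, which gives the statement for player 2. ∎

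*Remark.* The monotonicity of the rewards needs to be strict only for the middle inequality in (3). In the duopoly of Section III, that inequality holds because $\max_x u_1(x,y,\theta_1)=(1-\theta_1-y)^2/4$ is strictly decreasing on $[0,1/2]$. So pessimism is dominant for neither duopolist, which contains [8, Theorem 7].
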